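# Spatial Expectiles as Multivariate Quantiles: a Rigidity Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the expectiles of a distribution are the quantiles of another distribution (Jones, 1994), and a rescaled Student $t_2$ law has expectiles equal to its own quantiles (Koenker, 1993). We examine what remains of these facts in $\mathbb R^d$, $d\ge2$, for spatial expectiles, that is, the spatial $\rho$-quantiles of Konen and Paindaveine (2022) with $\rho(t)=t^2$. We assume only that the distribution has a finite mean and is not a point mass. We show that the expectile function is cyclically monotone if and only if the distribution is spherically symmetric. Building on this, we prove that in every dimension exactly one distribution, up to location and scale, has expectiles equal to its center-outward quantiles. At most one has expectiles equal to its spatial quantiles, and its moments are then finite precisely below the order $(3d+5-\sqrt{(d-1)(9d+7)})/4$. We prove that this second distribution exists for $d=2,3,4$ and for all sufficiently large $d$, and we give it in closed form for $d=2$. Its existence in the remaining finitely many dimensions is left open.

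*MSC 2020 subject classifications:* Primary 62H05; secondary 62E10.

*Keywords:* Center-outward quantiles, Cyclical monotonicity, Koenker's distribution, Spatial expectiles, Spatial quantiles.

## 1. Introduction

Quantiles and expectiles (Newey and Powell, 1987) minimize asymmetric absolute and squared losses, respectively. Over $\mathbb R$, two classical results tie them together. Jones (1994) showed that the expectiles of a distribution are the quantiles of a second, explicitly related distribution. Koenker (1992, 1993) asked when the two distributions are the same, and found a rescaled Student law with two degrees of freedom. This example was generalized by Zou (2014) and by Bernardi, Bignozzi and Petrella (2017), still in dimension one.

Over $\mathbb R^d$, two notions of quantile dominate the literature; see Hallin and Konen (2024). Both are indexed by the open unit ball $\mathcal B^d$. If $Z$ has distribution $P$, a *spatial quantile* of $P$ with index $v$ (Chaudhuri, 1996) is a minimizer of $x\mapsto U_P(x)-v'x$, where
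$$U_P(x):=\mathrm E[\|x-Z\|-\|Z\|]. \tag{1}$$
The *center-outward quantile function* of $P$ (Chernozhukov et al., 2017; Hallin et al., 2021) is the almost everywhere unique gradient of a convex function that pushes the spherical uniform law forward to $P$. The spherical uniform law is that of $\alpha u$, with $\alpha$ and $u$ independent and uniform on $[0,1)$ and on the unit sphere $\mathcal S^{d-1}$. Expectiles, too, have a spatial version.

**Definition 1.** *Let $\mathcal P_d$ be the class of probability measures over $\mathbb R^d$ that have a finite mean and are not point masses. The* spatial expectile *of $P\in\mathcal P_d$ with index $v\in\mathcal B^d$ is the minimizer $Q_P(v)$ of*
$$x\mapsto \mathrm E[H_v(Z-x)-H_v(Z)],\qquad H_v(z):=\|z\|^2+\|z\|\,v'z .$$

Herrmann, Hofert and Mailhot (2018) introduced these expectiles for distributions with finite variance. Konen and Paindaveine (2022) placed them, along with spatial quantiles, in the family of spatial $\rho$-quantiles, showed that a finite mean suffices, and attached a rank function to them. Both advances are needed here: our proofs work with the rank function, and the distributions we find have infinite variance.

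It is then natural to ask *when spatial expectiles are quantiles*. To our knowledge, this has not been considered for $d\ge2$. We obtain three answers, for $P\in\mathcal P_d$ and $d\geq 2$.

(i) Jones's theorem fails in a rigid way. The expectiles of $P$ are the center-outward quantiles of some distribution if and only if $P$ is spherically symmetric. They can be the spatial quantiles of some distribution only if, in addition, $P$ has infinite variance.

(ii) For center-outward quantiles, Koenker's problem has exactly one solution in each dimension, up to location and scale.

(iii) For spatial quantiles, it has at most one solution. We prove that there is one for $d=2,3,4$ and for all large $d$. In the plane, its moments are finite precisely below the order $3/2$.

Section 2 recalls the rank function and computes it under sphericity. Section 3 states the rigidity theorem and deduces (i). Sections 4 and 5 are devoted to (ii) and (iii), and Section 6 lists open questions. All proofs are given in Appendices S.1 to S.5.

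## 2. Expectile ranks and the spherical case

From now on, $d\ge2$. Let $\mathcal T(y):=\|y\|I_d+yy'/\|y\|$, with $\mathcal T(0):=0$, be the Hessian of $\|y\|^3/3$. For $P\in\mathcal P_d$ with mean $m$, the eigenvalues of $T(x):=\mathrm E[\mathcal T(x-Z)]$ lie between $\mathrm E\|x-Z\|>0$ and $2\mathrm E\|x-Z\|$. The *expectile rank function* is
$$R_P(x):=2\,T(x)^{-1}(x-m). \tag{2}$$

We use two known facts.

- For $P\in\mathcal P_d$ and $v\in\mathcal B^d$, the expectile $Q_P(v)$ exists, is unique, is the only solution of $R_P(x)=v$, and is continuous in $v$ (Konen and Paindaveine, 2022, Theorems 2.1, 3.1, 3.3, 5.1 and Proposition 6.1).
- The function $U_P$ determines $P$ among all probability measures (Koltchinskii, 1997, Theorem 2.5). In particular, $U_P$ is radial only if $P$ is spherically symmetric about the origin.

Under sphericity, both $U_P$ and $R_P$ reduce to univariate objects. Let $S$ be the absolute value of the first coordinate of a uniform point on $\mathcal S^{d-1}$, so that
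$$\mathrm E[S^\nu]=\frac{\Gamma(\frac{1+\nu}2)\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+\nu}2)},\qquad \nu>-1 .$$
Let $S_k$ be independent of $S$, with the law of $S$ reweighted by $s^k$. Put $W_1:=S/S_1$ and $W_2:=S/S_3$. For $\nu\geq0$,
$$\mathrm E[W_1^\nu]=\frac{\mathrm E[S^\nu]\,\mathrm E[S^{1-\nu}]}{\mathrm E[S]},\qquad \mathrm E[W_2^\nu]=\frac{\mathrm E[S^\nu]\,\mathrm E[S^{3-\nu}]}{\mathrm E[S^3]}. \tag{3}$$
These moments are finite if and only if $\nu<2$ and $\nu<4$, respectively. Also, $\mathrm E[W_2]=\mathrm E[W_2^2]=(d+1)/(2d)$.

**Proposition 2.1.** *Let $P$ be spherically symmetric about the origin, and let $X:=\|Z\|$ be independent of $W_1$ and $W_2$. Fix $r>0$ and $u\in\mathcal S^{d-1}$. Then (i) $\nabla U_P(ru)=\alpha_1(r)u$, with $\alpha_1(r):=\mathrm P[W_1X\le r]$; (ii) if $P\in\mathcal P_d$, then $T(ru)u=\lambda(r)u$, with $\lambda(r):=2\mathrm E[\max(r,W_2X)]$, so that $R_P(ru)=\alpha_2(r)u$, with $\alpha_2(r):=2r/\lambda(r)$.*

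Since $W_2$ is unbounded, $\alpha_2$ increases continuously and strictly from $0$ to $1$.

## 3. Rigidity

Spatial and center-outward quantile functions are both cyclically monotone: their graphs lie in subdifferentials of convex functions. For $d=1$, every nondecreasing function has this property. For $d\geq2$, expectile functions rarely do.

**Theorem 3.1.** *Let $d\ge2$ and $P\in\mathcal P_d$. The following are equivalent: (i) $Q_P$ is cyclically monotone; (ii) $R_P$ is the gradient of a function on $\mathbb R^d$; (iii) $P$ is spherically symmetric about its mean.*

Here $P$ may have atoms and may be concentrated on a line. The proof rests on one observation: if $R_P$ is a gradient, then the leading eigenvector of $T$ cannot rotate along the integral curves of $R_P$. This forces these curves to be rays near infinity, and a convexity argument propagates the symmetry inwards.

**Corollary 3.1.** *Let $d\ge2$ and $P\in\mathcal P_d$. (i) $Q_P$ is the center-outward quantile function of some probability measure if and only if $P$ is spherically symmetric. (ii) If there is a probability measure $\tilde P$ such that $Q_P(v)$ is a spatial quantile of $\tilde P$ with index $v$ for every $v\in\mathcal B^d$, then $P$ is spherically symmetric and $\mathrm E\|Z\|^2=\infty$.*

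In particular, the spatial analog of Jones's theorem fails for every $P\in\mathcal P_d$ with finite variance.

## 4. Koenker's problem for center-outward quantiles

The map $\nu\mapsto\mathrm E[W_2^\nu]-\nu+1$ is strictly convex. It is positive at $1$, negative at $2$, and diverges at $4$. It therefore has exactly two zeros in $(1,4)$, which we denote by $\kappa_d\in(1,2)$ and $\kappa_d'\in(2,4)$.

**Theorem 4.1.** *Let $d\ge2$. Up to translations and dilations, there is exactly one $P\in\mathcal P_d$ whose center-outward quantile function is $Q_P$. It is spherically symmetric and, for some $c>0$,*
$$\mathrm P[\|Z-m\|>r]=c\,r^{-\kappa_d}+O(r^{-2})\qquad\text{as } r\to\infty .$$

For this law, the expectile region of order $\alpha$ has probability exactly $\alpha$. One has $\kappa_2\approx1.73$, while $\kappa_3\approx1.64$ solves $(\kappa^2-1)(4-\kappa)=4$. Theorem 3.1 reduces the problem to a monotone convolution equation, which we treat in the spirit of Diekmann and Kaper (1978).

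## 5. Koenker's problem for spatial quantiles

Let
$$\nu_d:=\frac{3d+5-\sqrt{(d-1)(9d+7)}}{4}, \tag{4}$$
which is the smaller root of $2\nu^2-(3d+5)\nu+4(d+1)$. This gives $\nu_1=2$, in agreement with Koenker's distribution, then $\nu_2=3/2$ and $\nu_3=(7-\sqrt{17})/2$. The sequence decreases to $4/3$.

**Theorem 5.1.** *Let $d\ge2$. (i) Up to translations and dilations, there is at most one $P\in\mathcal P_d$ such that $Q_P(v)$ is a spatial quantile of $P$ with index $v$ for every $v\in\mathcal B^d$. Such a $P$ is spherically symmetric and, for $s>0$, $\mathrm E\|Z\|^s<\infty$ if and only if $s<\nu_d$. (ii) There is an integer $d_0$ such that this $P$ exists for $d\in\{2,3,4\}$ and for all $d\ge d_0$. In these dimensions, it is a scale mixture of Gaussian laws.*

We do not prove existence for $5\le d<d_0$, and our argument gives no value for $d_0$. In every dimension, a differential equation provides a unique candidate for the common rank function. The difficulty is to show that the candidate comes from a *positive* measure. We do this by continuing it to the complex plane and applying a criterion from the theory of generalized gamma convolutions (Bondesson, 1992). In the plane, the equation can be integrated.

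**Proposition 5.1.** *For $d=2$, the distribution in Theorem 5.1 with mean $m$ and $\mathrm E\|Z-m\|=\sigma$ has spatial quantiles and expectiles*
$$Q_P(\alpha u)=m+\frac{\sigma\,b}{(1-b^2)^{2/3}}\,u,\qquad b:=\frac{3\alpha}{2+\sqrt{4-3\alpha^2}} .$$
*Moreover, for $0\le s<3/2$,*
$$\mathrm E\|Z-m\|^s=2\sigma^s\,\frac{\Gamma(1+\frac s2)\,\Gamma(\frac{3-s}2)\,\Gamma(1-\frac{2s}3)}{\Gamma(1-\frac s2)\,\Gamma(\frac{3-s}6)} .$$

For comparison, Koenker's distribution has quantiles $m\pm\sigma\alpha/(1-\alpha^2)^{1/2}$.

## 6. Perspectives for future research

We expect Theorem 5.1(ii) to hold in all dimensions. By Lemma S.5.2, it would suffice to verify one inequality for each missing dimension. It would also be interesting to extend Theorem 3.1 to the losses $\rho(t)=t^p$ with $p\notin\{1,2\}$. The right-hand side of identity (S.2) below is then no longer a multiple of $I_d$, so a different argument is needed.

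## Appendix S.1. Proof of Proposition 2.1

Let $\Theta$ be uniform on $\mathcal S^{d-1}$ and independent of $Z$. For $k=1,3$, we have $\|y\|^k=\mathrm E|\Theta'y|^k/\mathrm E[S^k]$. Taking Hessians for $k=3$ gives
$$\mathcal T(y)=2\,\mathrm E[\,|\Theta'y|\,\Theta\Theta'\,]/\mathrm E[S^3]. \tag{S.1}$$
Write $\tilde S:=|\Theta'u|$. Given $\Theta$, the variable $\Theta'Z$ has the law of $\pm SX$, with a fair sign and with $S$ independent of $X$. Since $(|a+b|+|a-b|)/2=\max(|a|,|b|)$,
$$U_P(ru)=\frac{\mathrm E[(r\tilde S-SX)_+]}{\mathrm E[S]}=\mathrm E[(r-W_1X)_+],\qquad u'T(ru)u=\frac{2\mathrm E[\tilde S^2\max(r\tilde S,SX)]}{\mathrm E[S^3]}=\lambda(r).$$
By symmetry, $U_P$ is radial and $u$ is an eigenvector of $T(ru)$. The result follows. ∎

## Appendix S.2. Proofs for Section 3

**Proof of Theorem 3.1.** Take $m=0$ and write $R=R_P$.

*(iii) ⇒ (i).* By Proposition 2.1, $R$ is the gradient of the convex function $x\mapsto\int_0^{\|x\|}\alpha_2$. Hence $R$ and its inverse are cyclically monotone.

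*(i) ⇒ (ii).* Suppose that $R(x)=\alpha u$ with $\alpha>0$ and $\|u\|=1$, and put $c:=u'(x-Z)/\|x-Z\|$. By (2),
$$\alpha\,\mathrm E[\|x-Z\|(1+c^2)]=2\,\mathrm E[\|x-Z\|c].$$
Thus $\alpha\le1$, with strict inequality unless $P$ is concentrated on a line through $x$. So the range of $Q_P$ is dense in $\mathbb R^d$, and $R$ is cyclically monotone by continuity. By Theorem 24.8 in Rockafellar (1970), $R$ is a selection of the subdifferential of a convex function $\phi$. Since $R$ is continuous, $R=\nabla\phi$.

*(ii) ⇒ (iii).* Assume that $R=\nabla\phi$.

*Step 1: a commutation relation.* The map $\mathcal T$ is Lipschitz, and smooth away from the origin. Hence $T$ is Lipschitz, and it is differentiable at every point that is not an atom of $P$. At such a point, $(\partial_aT)b=(\partial_bT)a$ for all $a,b\in\mathbb R^d$, because $\mathcal T$ is a Hessian. Differentiating $T(x)R(x)=2x$ then yields
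$$\partial_RT+T\,DR=2I_d , \tag{S.2}$$
where $DR$ is the Jacobian of $R$ and $\partial_R$ is the derivative in the direction $R(x)$. The matrices $T$, $\partial_RT$ and $DR=\nabla^2\phi$ are symmetric. So $T\,DR$ is symmetric, which means that $T$ commutes with $DR$. By (S.2), $T$ commutes with $\partial_RT$.

*Step 2: symmetry near infinity.* We have $T(x)=\mathcal T(x)+O(1)$. For large $\|x\|$, the largest eigenvalue $\lambda_1(x)$ of $T(x)$ is therefore simple, and the angle between $x$ and its eigenline tends to zero as $\|x\|\to\infty$. Let $r_0\ge0$ be the smallest number such that $\lambda_1(x)$ is simple whenever $\|x\|>r_0$.

The field $R$ is bounded and locally Lipschitz. Consider a solution of $\dot x=R(x)$, $t\geq0$, with $\|x(0)\|>r_0$. It satisfies
$$\frac{d}{dt}\log\|x\|=\frac{2x'T^{-1}x}{\|x\|^2}\ge\frac2{\lambda_1}\ge\frac1{\|x\|+\mathrm E\|Z\|}.$$
So $\|x(t)\|$ increases strictly to infinity, and $x(t)$ is an atom for only countably many $t$.

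Let $e(t)$ be a continuous choice of unit eigenvector for $\lambda_1(x(t))$. It is locally Lipschitz, and for almost every $t$,
$$(\lambda_1I_d-T)\dot e=(\dot T-\dot\lambda_1I_d)e .$$
The left-hand side is orthogonal to $e$. The right-hand side is parallel to $e$, because $\dot T=\partial_RT$ commutes with $T$ and $\lambda_1$ is simple. Both sides therefore vanish. As $\dot e\perp e$, this gives $\dot e=0$, so $e$ is constant.

Consequently $\frac d{dt}e'x=2e'x/\lambda_1$, and $|e'x|/\|x\|$ is nonincreasing. This ratio is at most one and tends to one, so it equals one. We have shown that $T(x)x=\lambda_1(x)x$, and so $\nabla\phi(x)=2x/\lambda_1(x)$, for $\|x\|>r_0$. Since spheres are connected, $\phi$ is radial in this region, and hence so is $\lambda_1$. By continuity, $T(ru)u=\lambda(r)u$ for all $r\ge r_0$ and $u\in\mathcal S^{d-1}$, with a continuous function $\lambda$.

The map $w(x):=\mathrm E[\|x-Z\|(x-Z)+\|Z\|Z]$ is $C^1$ with Jacobian $T$. Hence $w(ru)-w(r_0u)=u\int_{r_0}^r\lambda$. Differentiating with respect to $u$ in a direction $a\perp u$ gives
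$$r\,T(ru)a-r_0\,T(r_0u)a=a\int_{r_0}^r\lambda,\qquad r\ge r_0. \tag{S.3}$$

*Step 3: $r_0=0$.* Suppose that $r_0>0$. Choose an orthonormal pair $(u,a)$ that maximizes $a'T(r_0u)a$, and put $g(s):=a'T(su)a$ for $s\in\mathbb R$. We claim that $g(r_0)<\lambda(r_0)$.

If $P$ is concentrated on $\mathbb Ru$, then $\lambda(r_0)=2g(r_0)>0$, and the claim holds. Otherwise $g$ is strictly convex. Indeed, by (S.1), $g(s)$ is a positive multiple of $\mathrm E[|s\Theta'u-\Theta'Z|(\Theta'a)^2]$, and for $z\notin\mathbb Ru$ the kink $\Theta'z/\Theta'u$ has a positive density on $\mathbb R$. By maximality, $g(-r_0)\le g(r_0)$, so the right derivative of $g$ at $r_0$ is positive. By (S.3), this derivative equals $(\lambda(r_0)-g(r_0))/r_0$, which proves the claim.

The claim shows that $\lambda_1$ is simple at every point of the sphere $\|x\|=r_0$. It is then simple in a neighborhood of this sphere, which contradicts the definition of $r_0$.

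Thus $r_0=0$. By (S.3), $T(ru)$ acts on $u^\perp$ as the scalar $r^{-1}\int_0^r\lambda$. So $\operatorname{tr}T(x)=(d+1)\mathrm E\|x-Z\|$ is radial. Hence $U_P$ is radial and $P$ is spherically symmetric. ∎

**Proof of Corollary 3.1.** (i) The continuous map $Q_P$ agrees almost everywhere with the gradient of a convex function if and only if it is cyclically monotone. In that case, it is the center-outward quantile function of the image under $Q_P$ of the spherical uniform law. Theorem 3.1 concludes.

(ii) We have $v\in\partial U_{\tilde P}(Q_P(v))$ for all $v$. So $Q_P$ is cyclically monotone, and $P$ is spherically symmetric, say about the origin. Then $Q_P$ is onto, and $R_P$ is a continuous selection of $\partial U_{\tilde P}$. Hence $\nabla U_{\tilde P}=R_P$, and $\tilde P$ is spherically symmetric too. Denoting its radial variable by $\tilde X$, Proposition 2.1 gives
$$\mathrm P[W_1\tilde X>r]=1-\alpha_2(r)\le\mathrm E[(W_2X-r)_+]/r .$$
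Multiplying by $2r$ and integrating yields $\mathrm E[W_1^2]\mathrm E[\tilde X^2]\le\mathrm E[W_2^2]\mathrm E[X^2]$. Since $\alpha_2<1$, $\tilde X$ is not almost surely zero. By (3), the left-hand side is infinite while $\mathrm E[W_2^2]<\infty$. Therefore $\mathrm E[X^2]=\infty$. ∎

## Appendix S.3. Proof of Theorem 4.1

By Corollary 3.1, we may restrict to $P$ spherically symmetric about the origin. Then $Q_P$ is the center-outward quantile function of $P$ if and only if $\mathrm P[X\le r]=\alpha_2(r)$ for all $r>0$. In terms of $\bar F(r):=\mathrm P[X>r]$, this reads
$$\bar F=\Psi(\mathcal K\bar F),\qquad \Psi(z):=\frac z{1+z},\qquad \mathcal Kf(r):=\frac1r\int_r^\infty\mathrm E[f(s/W_2)]\,ds. \tag{S.4}$$
The operator $\mathcal K$ is positive. It multiplies $r^{-\nu}$ by $\gamma(\nu):=\mathrm E[W_2^\nu]/(\nu-1)$ if $1<\nu<4$, and the integral diverges for other $\nu$. Write $\kappa=\kappa_d$. We have $\gamma(\kappa)=1$ and $\gamma(2)=(d+1)/(2d)<1$. As $\Psi$ is $1$-Lipschitz, the map $f\mapsto\Psi(\mathcal Kf)$ contracts the distance $\sup_r r^2|f(r)-g(r)|$ by the factor $\gamma(2)$.

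*Existence.* Let $C_0:=1/(1-\gamma(2))$. Let $\mathcal F$ be the set of nonincreasing functions $f:(0,\infty)\to[0,1]$ such that
$$r^{-\kappa}-C_0r^{-2}\le f(r)\le r^{-\kappa}.$$
This set contains $\min(1,r^{-\kappa})$ and is complete for the above distance. Since $1<2/\kappa<2$, we have $z-z^{2/\kappa}\le\Psi(z)\le z$ for $z\ge0$. For $f\in\mathcal F$, this gives
$$r^{-\kappa}-(C_0\gamma(2)+1)r^{-2}\le\Psi(\mathcal Kf)(r)\le r^{-\kappa}.$$
As $C_0\gamma(2)+1=C_0$ and $\mathcal Kf$ is nonincreasing, $\Psi(\mathcal Kf)\in\mathcal F$. So (S.4) has a solution $f_*\in\mathcal F$. It is continuous, and $f_*(0+)=1$ because $\mathcal Kf_*(r)\to\infty$ as $r\to0$. It is thus the survival function of a positive variable, whose mean is finite since $\kappa>1$.

*Uniqueness.* Let $\bar F$ solve (S.4) for some $P\in\mathcal P_d$. Since $\mathcal K\bar F(r)\le\mathrm E[W_2X]/r$, the function $D:=\mathcal K\bar F-\bar F$ satisfies $0\le D\le(\mathcal K\bar F)^2\le Cr^{-2}$. Put
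$$H:=\bar F+\sum_{k\ge0}\mathcal K^kD .$$
Then $0\le H-\bar F\le C'r^{-2}$ and $H=\mathcal KH$. In particular, $H$ is continuous.

In the variable $\log r$, the operator $\mathcal K$ is convolution with a measure having a positive, locally bounded density. By the theorem of Deny (1960), a nonnegative continuous fixed point of such a convolution is a nonnegative combination of the exponentials that it fixes. Hence $H=c\,r^{-\kappa}+c'r^{-\kappa_d'}$.

Since $H\le1+C'r^{-2}$ and $\kappa_d'>2$, letting $r\to0$ shows that $c'=0$. Since $H\ge\bar F\not\equiv0$, we have $c>0$, and a dilation makes $c=1$. Then $\bar F$ is at finite distance from $f_*$, and the contraction property gives $\bar F=f_*$. ∎

## Appendix S.4. Proofs of Theorem 5.1(i) and Proposition 5.1

From now on, $n:=d+1$, a dot stands for $r\,d/dr$, and $\mathcal Mf(r):=n\int_0^1s^{n-1}f(rs)\,ds$.

Let $P\in\mathcal P_d$ be spherically symmetric about the origin. The derivation of (S.3) applies with $r_0=0$, so $T(ru)$ acts on $u^\perp$ as a scalar $h(r)$ with $(rh)'=\lambda$. Taking traces gives $\lambda+(d-1)h=n\mathrm E\|ru-Z\|$, that is, $(r^dh)'=nr^{d-1}\mathrm E\|ru-Z\|$. Hence $h(r)=n\int_0^1s^{d-1}\mathrm E\|rsu-Z\|\,ds$ and $h'=\mathcal M\alpha_1$. It follows that
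$$\lambda'=n\alpha_1-(n-2)\mathcal M\alpha_1 . \tag{S.5}$$

By the proof of Corollary 3.1(ii), the expectiles of $P\in\mathcal P_d$ are spatial quantiles of $P$ only if $P$ is spherically symmetric with $\alpha_1=\alpha_2$. The converse is clear, since then $\nabla U_P=R_P$. After a dilation, we may assume that $\lambda(0)=2$. Then $A=\alpha_1$ and $L=\lambda/2\ge1$ solve
$$A=\frac rL,\qquad L(r)=1+\int_0^rG,\qquad G:=\frac{nA-(n-2)B}2,\qquad B:=\mathcal MA. \tag{S.6}$$
Differentiation gives
$$\dot A=A-A^2G,\qquad \dot B=n(A-B),\qquad \dot G=\frac n2\big\{3A-(2+A^2)G\big\}. \tag{S.7}$$

**Lemma S.4.1.** *System (S.6) has exactly one continuous solution on $[0,\infty)$ with $L\ge1$. Near the origin, $A$ is odd and holomorphic. Moreover, $0<B<A<1$ on $(0,\infty)$, and $1-A(r)\sim c\,r^{-\nu_d}$ as $r\to\infty$, with $c>0$.*

*Proof.* Two solutions satisfy $|A_1-A_2|(r)\le nr\int_0^r\sup_{[0,s]}|A_1-A_2|\,ds$, so uniqueness follows from Gronwall's lemma. On a small complex disc, Picard iteration gives an odd holomorphic solution with real coefficients. It satisfies $A\sim r$ and $B\sim nr/(n+1)$.

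We continue it along $(0,\infty)$ by (S.7). As long as $\dot A>0$, we have $0<B<A<G$, and $AG<1$ gives $A<1$. At a first zero of $\dot A$, we would have $\ddot A=\frac{n-2}2A^2\dot B>0$, which is impossible. So the solution is global, $L\geq1$, and $(A,B)$ increases to the only positive equilibrium, $(1,1)$.

The Jacobian of the system for $(A,B)$ at this point is
$$\begin{pmatrix}-(n+2)/2&(n-2)/2\\ n&-n\end{pmatrix}.$$
Its eigenvalues are $-\nu_d$ and $-\nu_d'$, where $\nu_d<n<\nu_d'$ are the roots of $2\nu^2-(3n+2)\nu+4n$. An eigenvector for $-\nu$ is $(1-\nu/n,\,1)$. A smooth vector field is $C^1$-linearizable at a sink (Hartman, 1960). So $(1-A,1-B)$ is asymptotic to $r^{-\nu}$ times a nonzero eigenvector for $-\nu$, with $\nu=\nu_d$ or $\nu=\nu_d'$. Both coordinates are positive, which excludes $\nu_d'$. ∎

**Proof of Theorem 5.1(i).** By Lemma S.4.1, $\alpha_1=A$ after normalization. This determines $U_P$, hence $P$. Since $A$ is the distribution function of $W_1X$, we have $\mathrm E[W_1^s]\mathrm E[X^s]<\infty$ if and only if $s<\nu_d$. As $\nu_d<2$, the claim on moments follows from (3). ∎

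**Proof of Proposition 5.1.** For $n=3$, define $A$ and $B$ by
$$r=\sigma B(1-B^2)^{-2/3},\qquad A=\frac{4B}{3+B^2}.$$
Then $\dot B=3B(1-B^2)/(3+B^2)=3(A-B)$. Moreover, $\dot A/A$ and $1-AG$ both equal $3(1-B^2)(3-B^2)/(3+B^2)^2$. So this is the solution of (S.6), up to a dilation. Comparing $A\sim4r/(3\sigma)$ with $\alpha_2\sim r/(\mathrm E[W_2]\mathrm E[X])$ as $r\to0$ gives $\sigma=\mathrm E[X]$. Solving $A=\alpha$ gives $B=b$.

Finally, $B=\mathcal MA$ is the distribution function of $W_1X/V$, where $V$ is independent with density $3v^2$ on $(0,1)$. Hence
$$\frac3{3-s}\,\mathrm E[W_1^s]\,\mathrm E[X^s]=\sigma^s\int_0^1b^s(1-b^2)^{-2s/3}\,db .$$
The Beta integral and (3) give the stated moments. ∎

## Appendix S.5. Proof of Theorem 5.1(ii)

Let $A$, $B$ and $G$ be given by Lemma S.4.1, and let $\Omega$ be the open first quadrant of $\mathbb C$. The theorem follows from Lemmas S.5.2 to S.5.4.

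**Lemma S.5.1.** *The functions $A$ and $B$ extend holomorphically to $\{\operatorname{Re}r>0\}$, where they have positive real parts and $|A(r)|\le|r|/\cos(\arg r)$. Both map $\Omega$ into $\Omega$.*

*Proof.* Work along a ray $r=e^{t+i\vartheta}$ with $|\vartheta|<\pi/2$, so that the dot is $d/dt$. With $H:=2/A-B$, system (S.7) becomes
$$\dot H=B-H,\qquad \dot B=n(A-B),\qquad A=2/(H+B).$$
For small $|r|$, we have $H\sim2/r$, and both $H$ and $B$ have positive real parts. While this remains true, $\operatorname{Re}A>0$, so $e^t\operatorname{Re}H$ and $e^{nt}\operatorname{Re}B$ increase. It therefore remains true, and $|A|\le2/\operatorname{Re}H\le e^t/\cos\vartheta$. The solution thus exists on the whole ray. It is holomorphic in $r$, by holomorphic dependence on initial data.

For $\vartheta>0$, we have $\operatorname{Im}A>0$ initially. At a first zero of $\operatorname{Im}A$, we would have $\operatorname{Im}B=\mathcal M(\operatorname{Im}A)>0$. Then $\operatorname{Im}\dot A=\frac{n-2}2A^2\operatorname{Im}B>0$, which is impossible. ∎

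Let $\chi_n^2$ be a chi-square variable, and put
$$\bar A(r):=\mathrm E\big[A\big(r\sqrt{\chi^2_n/n}\big)\big].$$
This function is holomorphic on $\{\operatorname{Re}r>0\}$, with positive real part.

**Lemma S.5.2.** *Assume that $\operatorname{Im}(\dot F/F)\le0$ on $\Omega$, for $F=B$ or for $F=\bar A$. Then some Gaussian scale mixture $P\in\mathcal P_d$ satisfies $\alpha_1=\alpha_2=A$.*

*Proof.* The function $q(\tau):=1-(\dot F/F)(\sqrt\tau)$ is holomorphic off $(-\infty,0]$ and real on $(0,\infty)$. It has nonnegative imaginary part in the upper half-plane, so it is nondecreasing on $(0,\infty)$. Its limits at $0$ and $\infty$ are $0$ and $1$, because $F(r)/r$ has a positive limit at $0$ and $F(\infty)=1$. By Theorem 6.2 in Schilling, Song and Vondraček (2012), $q(\tau)=\int\tau(\tau+s)^{-1}\theta(ds)$ for a probability measure $\theta$ on $(0,\infty)$. Integration gives
$$F(r)=\exp\Big\{-\frac12\int\log(1+s/r^2)\,\theta(ds)\Big\}.$$
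The identity of Cifarelli and Regazzini (1990) states that this expression equals $\mathrm E[(1+M/r^2)^{-1/2}]$, where $M>0$ is the mean of a Dirichlet process with parameter $\theta/2$. Thus
$$F(r)=\mathrm E\big[r/\sqrt{r^2+M}\big]. \tag{S.8}$$

Now $B(r)=\mathrm E[A(rV)]$ with $V^2\sim\mathrm{Beta}(n/2,1)$. For independent factors, $V^2\chi^2_{n+2}$ has the law of $\chi_n^2$. So $\bar A(r)=\mathrm E[B(r\sqrt{\chi^2_{n+2}/n})]$, and if $B$ has the form (S.8), then so does $\bar A$. We may therefore assume (S.8) for $F=\bar A$.

Let $N$ and $N'$ be standard Gaussian $d$-vectors, with $N$, $N'$ and $M$ independent. Let $P$ be the law of $\sqrt{M/n}\,N$. Then
$$\mathrm E\big[U_P(rN'/\sqrt n)\big]=n^{-1/2}\,\mathrm E\|N\|\;\mathrm E\big[\sqrt{r^2+M}-\sqrt M\big].$$
Differentiate in $r$, and note that the size-biased law of $\|N'\|$ is that of $\sqrt{\chi_n^2}$. We obtain $\mathrm E[\alpha_1(r\sqrt{\chi_n^2/n})]=\bar A(r)$ for all $r>0$. By uniqueness of Laplace transforms, $\alpha_1=A$.

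Since $\nu_d>1$, Lemma S.4.1 shows that $P\in\mathcal P_d$ and that $L(r)-r\to0$ as $r\to\infty$. Also, $\lambda(r)-2r=2\mathrm E[(W_2X-r)_+]\to0$, and $\lambda'=2L'$ by (S.5). Hence $\lambda=2L$, that is, $\alpha_2=A$. ∎

**Lemma S.5.3.** *If $d\in\{2,3,4\}$, then $\operatorname{Im}(\dot B/B)<0$ on $\Omega$.*

*Proof.* Work along a ray in $\Omega$, with argument $\vartheta$. Put $a:=\operatorname{Im}A$, $b:=\operatorname{Im}B$ and $k:=-\operatorname{Im}(2/A)=2a/|A|^2$. These are positive, and $ak\le2$. By (S.7), $\dot b=n(a-b)$ and $\dot k=-k-na+(n-2)b$. Since $n\geq3$, the function $w:=b^2+2bk$ satisfies
$$\dot w=2nak-4b^2-2(n+1)bk\le4(n-w).$$
As $r\to0$, $w$ tends to $4n\sin^2\vartheta/(n+1)<n$. Hence $b^2<w<n$ on the whole ray.

Next, $\operatorname{Re}G>0$ for small $|r|$. At a first zero of $\operatorname{Re}G$, (S.7) gives $\operatorname{Re}\dot G=\frac n2(3+2a\operatorname{Im}G)\operatorname{Re}A$. This is positive, because $n\leq5$ and
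$$2a\operatorname{Im}G=na^2-(n-2)ab\ge-\frac{(n-2)^2b^2}{4n}>-\frac94 .$$
So $\operatorname{Re}G>0$ on the whole ray.

Finally, $y:=G/A$ satisfies $\frac n2-y=\frac{n-2}2B/A$ and
$$\dot y=\frac{3n}2-(n+1)y-A^2y\Big(\frac n2-y\Big).$$
Near the origin, $y=y_0+y_1r^2+O(r^4)$, with $y_0=3n/(2n+2)$ and $(n+3)y_1=-y_0(\frac n2-y_0)<0$. Thus $\operatorname{Im}y<0$ initially. At a first zero of $\operatorname{Im}y$, we would have $0<y<n/2$, since $A$, $B$ and $G$ have positive real parts. Then $\operatorname{Im}\dot y<0$, which is impossible. Therefore $\operatorname{Im}(B/A)>0$, and $\operatorname{Im}(\dot B/B)=n\operatorname{Im}(A/B)<0$. ∎

**Lemma S.5.4.** *If $d$ is large enough, then $\operatorname{Im}(\dot{\bar A}/\bar A)\le0$ on $\Omega$.*

*Proof.* Regard all functions as functions of $t=\log r$ on the strip $|\operatorname{Im}t|<\pi/2$. Constants do not depend on $n$ or $t$, and $n$ is large. Put
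$$\varepsilon:=n^{-1/2},\qquad \xi:=A^2,\qquad \psi:=\frac{\dot A}{A},\qquad \psi_0:=\frac{2(1-\xi)}{2+\xi},\qquad t_s:=s+i\Big(\frac\pi2-\varepsilon\Big).$$
From (S.7),
$$(2+\xi)(\psi-\psi_0)=\frac2nA\dot G=-\frac2n(\dot\psi+\psi-\psi^2). \tag{S.9}$$

*Step 1: interior estimates.* Let $\delta:=\pi/2-|\operatorname{Im}t|$. By Lemmas S.4.1 and S.5.1, $\xi$ omits $\mathbb R\setminus(0,1)$. For $c\in\{-2,0,1\}$, the function $\xi-c$ therefore has a logarithm with bounded imaginary part, and so
$$|\dot\xi|\le C|\xi-c|/\delta . \tag{S.10}$$
In particular, $\omega:=\min(1,|2+\xi|)$ and $\varpi:=\min(1,|1-\xi|)$ vary by bounded factors on the disc with center $t$ and radius $\delta/2$. The same holds for $|\psi_0|\asymp\varpi/\omega$.

Since $\psi=\dot\xi/(2\xi)$, (S.10) gives $|\psi|\le C\omega\varpi/\delta$, and Cauchy's estimate gives $|\dot\psi|\le C\omega\varpi/\delta^2$. For $\delta\ge\varepsilon/4$, the right-hand side of (S.9) is thus $O(\omega\varpi)$. This has two consequences. First, $|\psi|\le C|\psi_0|$. Second, if $\omega<1$, then $4\le2|1-\xi|\le C(\omega^2/\varepsilon+\omega)$, so that in all cases $\omega\ge\varepsilon^{1/2}/C$.

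A second use of Cauchy's estimate shows that, for $\delta\ge\varepsilon/2$, the right-hand side of (S.9) is $O(\varepsilon|\psi_0|)$. Hence
$$|\psi/\psi_0-1|\le C\varepsilon^{1/2},\qquad |\psi|\le C\varepsilon^{-1/2},\qquad |2+\xi|\ge\varepsilon^{1/2}/C\qquad(\delta\ge\varepsilon/2). \tag{S.11}$$

*Step 2: the imaginary axis near the origin.* At $r=ie^s$, write $A=ia(s)$ and $G=ig(s)$. Then $\dot a=a+a^2g$. If $a=\sum_ka_ke^{ks}$, then $g=\sum_k\frac{n(k+2)}{2(n+k)}a_ke^{ks}$. Since $a_1=1$, induction shows that all $a_k$ are nonnegative.

The function $a$ is unbounded on its interval of convergence. Otherwise, that interval would have a finite endpoint and (S.7) would continue the solution beyond it, contrary to Pringsheim's theorem. Let $s_0$ satisfy $a(s_0)=\sqrt2$, and put $s_1:=s_0-\varepsilon$.

At $s+i\pi/2$ with $s<s_0$, we have $-2<\xi<0$ and $A\dot G=-a\dot g\le0$. So (S.9) gives $0<(2+\xi)\psi\le6$, and $\frac d{ds}(2+\xi)^2=4\xi(2+\xi)\psi\ge-48$. Therefore $2-a(s_1)^2\le\sqrt{48\varepsilon}$.

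As the $a_k$ are nonnegative, $\log a$ is convex and $|\dot A(t)|\le\dot a(\operatorname{Re}t)$. For $s\le s_1$, it follows that
$$\Big|\frac{A(t_s)}{ia(s)}-1\Big|\le\varepsilon\frac{\dot a(s)}{a(s)}\le\log\frac{a(s_0)}{a(s_1)}\le C\varepsilon^{1/2}. \tag{S.12}$$
In particular, $|A(t_{s_1})-i\sqrt2|\le C\varepsilon^{1/2}$.

*Step 3: boundary values of $\bar A$.* We have $\bar A(t)=\int K(y)A(t+y)\,dy$, where $K(y)\propto\exp(ny-\frac n2e^{2y})$ is the density of $\frac12\log(\chi_n^2/n)$. Shifting the contour extends $\bar A$ holomorphically across the line $\operatorname{Im}t=\pi/2$, and gives
$$\bar A\big(s+\tfrac{i\pi}2\big)=\int k_n(y)A(t_s+\varepsilon y)\,dy,\qquad \dot{\bar A}\big(s+\tfrac{i\pi}2\big)=\int k_n(y)(\psi A)(t_s+\varepsilon y)\,dy,$$
with $k_n(y):=\varepsilon K(\varepsilon(y-i))$. By Stirling's formula, $k_n(y)\to k(y):=\pi^{-1/2}e^{-(y-i)^2}$, and
$$|k_n(y)|\le C\exp\{-\min(y^2,|y|/\varepsilon)/C\}.$$
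Note that $\int k=1$. By (S.11), $|A(t_s+\varepsilon y)/A(t_s)-1|\le e^{C\varepsilon^{1/2}|y|}-1$. Hence, at $s+i\pi/2$ and uniformly in $s$,
$$\bar A=A(t_s)(1+o(1))\ne0,\qquad |\dot{\bar A}|\le C\varepsilon^{-1/2}|\bar A| . \tag{S.13}$$
We now show that $\operatorname{Im}(\dot{\bar A}/\bar A)\le0$ on this line.

*Step 4: the case $s\le s_1$.* For $\vartheta<\pi/2$, integration by parts gives
$$\operatorname{Re}\dot{\bar A}(s+i\vartheta)=\int n(e^{2y}-1)K(y)\operatorname{Re}A(s+y+i\vartheta)\,dy .$$
For $y\ge\varepsilon$, we have $n(e^{2y}-1)\ge2/\varepsilon$ and $\operatorname{Re}A>0$. For $y<\varepsilon$, we have $s+y<s_0$, so $\operatorname{Re}A$ tends boundedly to zero as $\vartheta\to\pi/2$. Thus $\operatorname{Re}\dot{\bar A}\ge(2/\varepsilon)\operatorname{Re}\bar A\ge0$ at $s+i\pi/2$. By (S.12) and (S.13), $\operatorname{Im}\bar A\ge|\bar A|/2$ there. Consequently,
$$|\bar A|^2\operatorname{Im}(\dot{\bar A}/\bar A)=\operatorname{Im}\dot{\bar A}\,\operatorname{Re}\bar A-\operatorname{Re}\dot{\bar A}\,\operatorname{Im}\bar A\le(C\varepsilon^{-1/2}-\varepsilon^{-1})\,|\bar A|\operatorname{Re}\bar A\le0 .$$

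*Step 5: the case $s\ge s_1$.* Suppose that the inequality fails at points $s=s(n)\ge s_1$ along a sequence $n\to\infty$. We pass to subsequences freely. The functions
$$f_n(z):=\psi_0(t_s+\varepsilon z)/|\psi_0(t_s)|,\qquad 1-\pi/(2\varepsilon)<\operatorname{Im}z<1,$$
take values in the lower half-plane and satisfy $|f_n(0)|=1$. So they converge locally uniformly on $\{\operatorname{Im}z<1\}$ to a holomorphic function $f$ with $\operatorname{Im}f\le0$. By (S.10), $|f_n(y)|\le e^{C|y|}$ for real $y$. By (S.11), Step 3 and dominated convergence,
$$\frac{(\dot{\bar A}/\bar A)(s+i\pi/2)}{|\psi_0(t_s)|}\to J:=\int k(y)f(y)\,dy .$$
We reach a contradiction by proving that $\operatorname{Im}J<0$. Differentiating $\psi_0=-2+6/(2+\xi)$ and using (S.11) gives, for $\operatorname{Im}z<1/2$,
$$\frac{f_n'}{f_n}=-\frac{12\,\varepsilon\,\xi}{(2+\xi)^2}\,(1+o(1)), \tag{S.14}$$
where $\xi$ is evaluated at $t_s+\varepsilon z$.

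Assume first that $(s-s_1)/\varepsilon$ is bounded. By (S.10)–(S.12), $|2+\xi(t_s)|\asymp\varepsilon^{1/2}$, so $\varepsilon|\psi_0(t_s)|^2\to\ell\in(0,\infty)$. Then (S.14) gives $f'=\frac23\ell f^3$. Hence $f(z)=c\,(z_0-z)^{-1/2}$, with $c>0$, $\operatorname{Im}z_0\ge1$ and the principal branch. Shifting the contour yields
$$J=c\,\pi^{-1/2}\int e^{-y^2}(z_0-i-y)^{-1/2}\,dy ,$$
which has negative imaginary part.

Assume now that $(s-s_1)/\varepsilon\to\infty$. On $\Omega$, let $\Phi(w):=\log w-\frac34\log(1-w^2)$, with principal branches. Then $\frac d{dt}\Phi(A)=\psi/\psi_0$, and $\Phi(w)-\Phi(i\sqrt2)\sim-(2+w^2)^2/48$ near $i\sqrt2$. Integrate the first estimate of (S.11) horizontally from $t_{s_1}$, and vertically from the real axis. For all $s'\ge s_1$, this gives
$$\Phi(A(t_{s'}))-\Phi(i\sqrt2)=(s'-s_1)(1+o(1))+O(\varepsilon),\qquad \operatorname{Im}\Phi(A(t_{s'}))=\frac\pi2+o(1).$$
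There are three possibilities.

- If $s-s_1\to0$, then $A(t_s)\to i\sqrt2$. Indeed, $s'\mapsto A(t_{s'})$ is continuous on $[s_1,s]$, starts near $i\sqrt2$, and this point is an isolated zero of $\Phi-\Phi(i\sqrt2)$. Thus $2+\xi(t_s)\sim i\sqrt{48(s-s_1)}$, and $f(0)=-i$.
- If $s-s_1$ has a finite positive limit, then $A(t_s)$ stays in a compact subset of $\Omega$, so that $\operatorname{Im}f(0)<0$. Indeed, $\operatorname{Re}\Phi$ is infinite at $0$, $1$ and $\infty$, it is at most $\operatorname{Re}\Phi(i\sqrt2)$ on the imaginary axis, and $\operatorname{Im}\Phi\in\{0,3\pi/4\}$ on the real axis.
- If $s-s_1\to\infty$, then $A(t_s)\to1$ and $\arg(1-\xi(t_s))\to-2\pi/3$. Thus $f(0)=e^{-2\pi i/3}$.

In all three cases, $\varepsilon\xi/(2+\xi)^2\to0$ at $t_s$, hence locally uniformly in $z$ by (S.10). By (S.14), $f$ is constant. So $J=f(0)$ has negative imaginary part.

*Step 6: conclusion.* The function $\arg\bar A$ is bounded and continuous on $0\le\operatorname{Im}t\le\pi/2$, and harmonic inside. It vanishes on the lower boundary line. By Steps 4 and 5, it is nonincreasing along the upper one. For every $\eta>0$, the maximum principle then gives $\arg\bar A(t+\eta)\le\arg\bar A(t)$ throughout. Letting $\eta\to0$ proves the lemma. ∎

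## References

Bernardi, M., Bignozzi, V. and Petrella, L. (2017). On the $L_p$-quantiles for the Student $t$ distribution. *Statist. Probab. Lett.* **128** 77–83.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, New York.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* **91** 862–872.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* **45** 223–256.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

Deny, J. (1960). Sur l'équation de convolution $\mu=\mu\star\sigma$. *Séminaire Brelot–Choquet–Deny* **4**, exposé 5.

Diekmann, O. and Kaper, H. G. (1978). On the bounded solutions of a nonlinear convolution equation. *Nonlinear Anal.* **2** 721–737.

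Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* **49** 1139–1165.

Hallin, M. and Konen, D. (2024). Multivariate quantiles: geometric and measure-transportation-based contours. arXiv:2401.02499.

Hartman, P. (1960). On local homeomorphisms of Euclidean spaces. *Bol. Soc. Mat. Mexicana* **5** 220–241.

Herrmann, K., Hofert, M. and Mailhot, M. (2018). Multivariate geometric expectiles. *Scand. Actuar. J.* **2018** 629–659.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statist. Probab. Lett.* **20** 149–153.

Koenker, R. (1992). When are expectiles percentiles? (Problem). *Econometric Theory* **8** 423–424.

Koenker, R. (1993). When are expectiles percentiles? (Solution). *Econometric Theory* **9** 526–527.

Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* **25** 435–477.

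Konen, D. and Paindaveine, D. (2022). Multivariate $\rho$-quantiles: a spatial approach. *Bernoulli* **28** 1912–1934.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55** 819–847.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

Zou, H. (2014). Generalizing Koenker's distribution. *J. Statist. Plann. Inference* **148** 123–127.
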